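# Worst-Case Iteration Counts of Iterative Scaling with and without Decomposable Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations of PLUMMET, the parallel-update algorithm of Dudík, Phillips, and Schapire (2007) for maximum entropy density estimation with a convex potential. We assume that the dual optimum is attained. Let $B$ be the largest absolute optimal weight and $\mu$ the smallest feature expectation under the optimal distribution. For a fixed accuracy and a bounded initial gap, $O(B^2+1/\mu)$ iterations suffice for every decomposable potential. The term $1/\mu$ is necessary up to logarithmic factors, even for classical generalized iterative scaling. We construct $n$ features of widely different scales such that only two optimal weights are nonzero, $B$ is an absolute constant, and the excess log loss is still at least $1/4$ after $n^n$ iterations. When the same update is applied to an arbitrary convex potential that is bounded from below, $(1+B^2)\exp\exp(O(1/\mu))$ iterations suffice. Both exponentials are necessary, already for a polytope constraint on ten features with $B$ polylogarithmic in $1/\mu$.

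**Keywords:** maximum entropy, iterative scaling, regularization, convergence rates, lower bounds

## 1. Introduction

Generalized iterative scaling (GIS), due to Darroch and Ratcliff (1972), is a classical method for fitting maximum entropy (maxent) distributions. It compares the model's expectation of each feature with a target value and adds the logarithm of their ratio to the feature's weight. It needs no step size and never decreases the likelihood.

Dudík, Phillips, and Schapire (2007) replaced the equality constraints of maxent by a convex potential and extended GIS to an algorithm called PLUMMET. They proved that it converges when the potential is *decomposable*, meaning a sum of functions of single coordinates. They left its convergence rate open, and they remarked that their proof seems to need either decomposability or compactness.

Their statistical guarantees suggest what a rate might look like. Those guarantees are governed by the norm of the best weight vector and are only mildly affected by irrelevant features. The proximal gradient method has a rate of the same kind: on the problems considered here, its error after $T$ iterations is at most $\|\boldsymbol\lambda^\star\|_2^2/(2T)$, where $\boldsymbol\lambda^\star$ is an optimal weight vector (Beck and Teboulle, 2009).

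We show that iterative scaling has no rate in terms of this norm alone. Its running time also depends on the smallest optimal feature expectation $\mu$. We determine this dependence both with and without decomposability. Table 1 summarizes the results.

| potential | iterations that always suffice | iterations that can be necessary |
|---|---|---|
| decomposable | $O(B^2+1/\mu)$ | $\mu^{-1}/\ln^{13}(1/\mu)$, with $B=O(1)$ |
| arbitrary | $(1+B^2)\exp\exp(O(1/\mu))$ | $\exp\exp(\Omega(1/\mu))$, with $B=\ln^{O(1)}(1/\mu)$ |

*Table 1: Iterations to reach a small fixed accuracy in the dual objective. The initial gap is bounded, and the optimum is attained at a vector of $\ell_\infty$ norm $B$.*

The first lower bound holds for GIS itself, with a uniform default distribution on a sample space of size polynomial in the number of features. It rests on an asymmetry of the update: a weight can rise much faster than it can fall. We use irrelevant features of decreasing scales as ratchets, which pass the excess log loss from one time scale to the next.

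For the second row of the table, we extend PLUMMET by maximizing its surrogate objective over all coordinates jointly. Since the optimum is attained, the algorithm still converges. However, the worst-case dependence on $1/\mu$ changes from linear to doubly exponential, even on a sample space of six points.

### 1.1 Previous Work

Convergence proofs for GIS and related updates were given by Darroch and Ratcliff (1972), Csiszár (1989), and Collins, Schapire, and Singer (2002). Malouf (2002) documented slow convergence empirically. Salakhutdinov, Roweis, and Ghahramani (2003) studied local rates, and Huang et al. (2010) proved linear convergence under $\ell_2^2$ regularization.

General analyses of surrogate and alternating minimization give $O(1/T)$ rates in terms of the radius of a level set (Mairal, 2013; Beck, 2015). For alternating entropic projections onto affine sets, Peyré (2026) proves such a rate in terms of a uniform bound on the dual iterates. He derives that bound from the optimal solution when the update is nonexpansive. This is the case for Sinkhorn's algorithm, whose known iteration bounds depend at most logarithmically on the smallest marginal (Dvurechensky, Gasnikov, and Kroshnin, 2018). Our upper bounds assume no bound on the iterates, and our first lower bound rules out a logarithmic dependence for GIS.

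Greedy single-coordinate updates behave differently. Mukherjee, Rudin, and Schapire (2013) showed that AdaBoost needs a number of rounds polynomial in the norm of a comparison vector and the inverse accuracy.

For general convex constraints, PLUMMET is closely related to the procedure of Dykstra (1985). Bauschke and Lewis (2000) proved convergence of that procedure, without a rate, when a strictly positive feasible point exists. Our Theorem 4 is a quantitative form of the summation argument used in such proofs, which goes back to Boyle and Dykstra (1986). Stalling of the Euclidean version was studied by Bauschke et al. (2020). We know of no earlier lower bounds like those in Table 1.

## 2. Preliminaries

Let $\mathcal X$ be a finite sample space with a positive default distribution $q_0$. The features $f_1,\dots,f_n$ are nonnegative, none is identically zero, and $\sum_j f_j\le 1$. We write $p[f]$ for the expectation of $f$ under $p$, and $q_{\boldsymbol\lambda}=q_0e^{\boldsymbol\lambda\cdot\mathbf f}/Z_{\boldsymbol\lambda}$ for the Gibbs distribution with weights $\boldsymbol\lambda$. Relative entropy is denoted by $\mathrm D$. Its unnormalized version satisfies, term by term,

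$$\widetilde{\mathrm D}(\mathbf a\,\|\,\mathbf b)=\sum_j\Big[a_j\ln\frac{a_j}{b_j}-a_j+b_j\Big]\ \ge\ \sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2 .\tag{1}$$

A *potential* is a closed proper convex function $\mathrm U$ on $\mathbb R^n$, which we take to be bounded from below. Generalized maxent minimizes $\mathrm D(p\,\|\,q_0)+\mathrm U(p[\mathbf f])$ over distributions $p$. Its dual maximizes

$$Q(\boldsymbol\lambda)=\sigma(\boldsymbol\lambda)-\ln Z_{\boldsymbol\lambda},\qquad\text{where}\quad \sigma(\boldsymbol\lambda)=\inf_{\mathbf v}\,[\mathrm U(\mathbf v)+\boldsymbol\lambda\cdot\mathbf v].$$

The function $\sigma$ is closed and concave. The potential is *decomposable* if $\mathrm U(\mathbf v)=\sum_j\mathrm U_j(v_j)$, and then $\sigma(\boldsymbol\lambda)=\sum_j\sigma_j(\lambda_j)$.

If $\mathrm U$ is the indicator of a compact convex set $C$, the supergradients of $\sigma$ at $\boldsymbol\lambda$ are the minimizers of $\boldsymbol\lambda\cdot\mathbf v$ over $C$. Given an empirical distribution $\tilde\pi$, the box $C=\{\mathbf v:|v_j-\tilde\pi[f_j]|\le\beta_j\text{ for all }j\}$ yields $\ell_1$-regularized maxent:

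$$Q(\boldsymbol\lambda)=\mathrm D(\tilde\pi\,\|\,q_0)-\mathrm D(\tilde\pi\,\|\,q_{\boldsymbol\lambda})-\sum_j\beta_j|\lambda_j| .\tag{2}$$

*Basic* maxent is the case $\boldsymbol\beta=\mathbf 0$.

We assume throughout that $Q$ has a maximizer $\boldsymbol\lambda^\star$, and we set

$$\hat p=q_{\boldsymbol\lambda^\star},\qquad \mathbf u=\hat p[\mathbf f],\qquad \mu=\min_ju_j,\qquad B=\|\boldsymbol\lambda^\star\|_\infty,\qquad \Gamma=Q(\boldsymbol\lambda^\star)-Q(\mathbf 0).$$

Then $\hat p$ solves the primal, $\mu>0$, and $\mathbf u$ is a supergradient of $\sigma$ at $\boldsymbol\lambda^\star$. The dual gap is a sum of two nonnegative terms:

$$Q(\boldsymbol\lambda^\star)-Q(\boldsymbol\lambda)=\mathrm D(\hat p\,\|\,q_{\boldsymbol\lambda})+\big[\sigma(\boldsymbol\lambda^\star)+\mathbf u\cdot(\boldsymbol\lambda-\boldsymbol\lambda^\star)-\sigma(\boldsymbol\lambda)\big].\tag{3}$$

### 2.1 The Parallel Update

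The algorithm starts at $\boldsymbol\lambda_1=\mathbf 0$. With $q_t=q_{\boldsymbol\lambda_t}$ and $\mathbf b_t=q_t[\mathbf f]$, it sets $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\boldsymbol\delta_t$, where

$$\boldsymbol\delta_t=\arg\max_{\boldsymbol\delta}\Big[\sigma(\boldsymbol\lambda_t+\boldsymbol\delta)-\sum_jb_{t,j}(e^{\delta_j}-1)\Big].\tag{4}$$

The objective in (4) is closed, strictly concave, and at most a constant plus $\sum_j(u_j\delta_j-b_{t,j}e^{\delta_j})$. Its maximizer therefore exists and is unique.

For decomposable potentials, (4) is exactly PLUMMET, and for basic maxent it is GIS. We keep the name PLUMMET for arbitrary potentials. Define

$$a_{t,j}=b_{t,j}e^{\delta_{t,j}},\qquad G_t=Q(\boldsymbol\lambda^\star)-Q(\boldsymbol\lambda_t),\qquad E_t=\sigma(\boldsymbol\lambda_{t+1})-\sigma(\boldsymbol\lambda_t)-\mathbf a_t\cdot\boldsymbol\delta_t .$$

Inequality (5) below is the progress bound of Dudík et al. (2007, Section 7).

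**Lemma 1.** *The vector $\mathbf a_t$ is a supergradient of $\sigma$ at $\boldsymbol\lambda_{t+1}$, so $E_t\ge0$. Moreover,*

$$G_t-G_{t+1}\ge\widetilde{\mathrm D}(\mathbf a_t\,\|\,\mathbf b_t)+E_t,\tag{5}$$

$$G_{t+1}\le(\mathbf a_t-\mathbf b_t)\cdot(\boldsymbol\lambda^\star-\boldsymbol\lambda_t)-\widetilde{\mathrm D}(\mathbf a_t\,\|\,\mathbf b_t).\tag{6}$$

*Proof.* The first claim is the optimality condition for (4). Jensen's inequality gives $e^{\boldsymbol\delta\cdot\mathbf f}\le1+\sum_jf_j(e^{\delta_j}-1)$, and hence

$$\ln Z_{\boldsymbol\lambda_{t+1}}-\ln Z_{\boldsymbol\lambda_t}\le\sum_j(a_{t,j}-b_{t,j})=\mathbf a_t\cdot\boldsymbol\delta_t-\widetilde{\mathrm D}(\mathbf a_t\,\|\,\mathbf b_t).$$

This proves (5). To obtain (6), add to it the inequalities $\sigma(\boldsymbol\lambda^\star)-\sigma(\boldsymbol\lambda_{t+1})\le\mathbf a_t\cdot(\boldsymbol\lambda^\star-\boldsymbol\lambda_{t+1})$ and $\ln Z_{\boldsymbol\lambda_t}-\ln Z_{\boldsymbol\lambda^\star}\le\mathbf b_t\cdot(\boldsymbol\lambda_t-\boldsymbol\lambda^\star)$. ∎

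## 3. Decomposable Potentials

### 3.1 A Convergence Rate

PLUMMET resembles gradient ascent with step size $1/a_{t,j}$ in coordinate $j$. For a decomposable potential, this step size depends monotonically on the $j$-th weight alone. We can therefore integrate it to obtain a measure of distance from $\boldsymbol\lambda^\star$.

**Theorem 2.** *If $\mathrm U$ is decomposable and $Q$ has a maximizer, then for all $T\ge1$,*

$$G_{T+1}\le\frac{B^2+40\,\Gamma^2/\mu}{T}.$$

*Proof.* Let $\mathbf z_t=\boldsymbol\lambda_t-\boldsymbol\lambda^\star$ and $R=\max_{t\le T+1}\|\mathbf z_t\|_\infty$. On its domain, $s\mapsto\sigma_j(\lambda_j^\star+s)$ is an integral of a nonincreasing function $\alpha_j$. Define

$$\Phi_t=\sum_j\int_0^{z_{t,j}}s\,\alpha_j(s)\,ds .$$

The difference $u_j-\alpha_j(s)$ has the sign of $s$, and $\sum_j\int_0^{z_{t,j}}(u_j-\alpha_j(s))\,ds$ is the bracket in (3), which is at most $\Gamma$. Thus

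$$\Big|\Phi_t-\tfrac12\sum_ju_jz_{t,j}^2\Big|\le R\Gamma\qquad\text{for }t\le T+1.\tag{7}$$

Fix a step $t\le T$ and a coordinate $j$, and drop both indices. This coordinate contributes

$$d=a(\delta-1+e^{-\delta})\qquad\text{and}\qquad\varepsilon=\int_z^{z+\delta}(\alpha(s)-a)\,ds$$

to $\widetilde{\mathrm D}(\mathbf a_t\,\|\,\mathbf b_t)$ and $E_t$, respectively. By Lemma 1, the last integrand has a constant sign.

We use the inequality $\delta^2/2\le(1+|\delta|/2)(\delta-1+e^{-\delta})$. It follows from the Taylor series when $\delta\le0$, and it is equivalent to $e^{-\delta}\ge(2-\delta)/(2+\delta)$ when $\delta>0$. Since $|\delta|\le2R$, it gives

$$\int_z^{z+\delta}s\,\alpha(s)\,ds\le a\delta z+\tfrac12a\delta^2+R\varepsilon\le a\delta z+(1+R)d+R\varepsilon .$$

Because $a-b=a\delta-d$, the coordinate's contribution to the right side of (6) is

$$-a\delta z+dz-d\le-\int_z^{z+\delta}s\,\alpha(s)\,ds+2Rd+R\varepsilon .$$

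Summing over $j$ and applying (5), we obtain $G_{t+1}\le\Phi_t-\Phi_{t+1}+2R(G_t-G_{t+1})$. Now sum over $t$ and use (7) and $\sum_ju_j\le1$. For every $0\le\tau\le T$,

$$\sum_{t=1}^{\tau}G_{t+1}+\frac\mu2\|\mathbf z_{\tau+1}\|_\infty^2\le\frac{B^2}2+4R\Gamma .$$

Choosing the $\tau$ at which $R$ is attained gives $\mu R^2\le B^2+8R\Gamma$, so $R\le8\Gamma/\mu+B/\sqrt\mu$. Choosing $\tau=T$, and recalling that $G_t$ is nonincreasing, gives

$$TG_{T+1}\le\frac{B^2}2+\frac{32\Gamma^2}\mu+\frac{4B\Gamma}{\sqrt\mu}\le B^2+\frac{40\Gamma^2}\mu .\qquad∎$$

### 3.2 A Lower Bound for Generalized Iterative Scaling

The next theorem shows that the term $1/\mu$ cannot be replaced by any smaller power of $1/\mu$, whatever dependence on $B$ is allowed.

**Theorem 3.** *There is an absolute constant $B_0$ such that, for every sufficiently large even $n$, there are $n$ features, a sample space of size $n^{O(1)}$ with uniform $q_0$, and a sample of size $n^{O(1)}$ with the following properties.*

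*(i) The empirical distribution $\tilde\pi$ equals $q_{\boldsymbol\lambda^\circ}$, where $\boldsymbol\lambda^\circ$ has two nonzero coordinates and $\|\boldsymbol\lambda^\circ\|_1\le B_0$. Also, $\mathrm D(\tilde\pi\,\|\,q_0)\le2$.*

*(ii) With $\mu=\min_j\tilde\pi[f_j]$, the iterates of GIS satisfy*

$$Q(\boldsymbol\lambda^\circ)-Q(\boldsymbol\lambda_t)\ge\frac14\qquad\text{for all }\ t\le\max\Big\{n^{2n},\ \frac1{\mu\ln^{13}(1/\mu)}\Big\}.$$

*The same inequality holds for $\ell_1$-regularized PLUMMET whenever $0\le\beta_j\le n^{-3}\tilde\pi[f_j]$ for all $j$.*

For GIS, $\boldsymbol\lambda^\circ$ is optimal and the left side is the excess log loss $\mathrm D(\tilde\pi\,\|\,q_t)$.

**Construction.** Let $k_0$ be a large absolute constant, and let $N$ be large relative to $k_0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on neither. Put $K=N^{21}$ and $r=2^{k_0^{18}}$. The sample space is a disjoint union of a set $S$ and sets $H_k,J_k$ for $k_0\le k\le N$, of sizes

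$$|S|=K,\qquad |J_k|=\lceil Kk^{-21}\rceil,\qquad |H_{k_0}|=\lceil Kk_0^{-18}/r\rceil,\qquad |H_k|=\lceil Kk^{-18}\rceil\quad(k>k_0).$$

The sample contains each point of $H_{k_0}$ exactly $r$ times and every other point once. Hence $\tilde\pi(S)\ge1/2$, and $P_k:=\tilde\pi(H_k)$ and $\tilde\pi(J_k)$ are within a factor of two of $k^{-18}$ and $k^{-21}$. Let

$$\eta_{k_0}=\tfrac12,\qquad\eta_{k+1}=\eta_k/k^8,\qquad\kappa_k=(1+k^{-2})P_{k+1}/P_k=\Theta(1).$$

The $n=2(N-k_0+1)$ features are

$$g_k=\eta_k\big(\mathbf 1_{H_k}+\mathbf 1_{J_k}+\kappa_{k-1}\mathbf 1_{J_{k-1}}\big),\qquad h_k=\eta_{k+2}\mathbf 1_{J_k}\qquad(k_0\le k\le N).$$

Here and below, terms that refer to nonexistent sets or features are omitted. The features sum to at most $3/4$.

Give $g_{k_0}$ the weight $(\ln r)/\eta_{k_0}$, give $h_{k_0}$ the weight $-(\ln r)/\eta_{k_0+2}$, and set all other weights to zero. The resulting vector $\boldsymbol\lambda^\circ$ satisfies $\boldsymbol\lambda^\circ\cdot\mathbf f=(\ln r)\mathbf 1_{H_{k_0}}$. So $q_{\boldsymbol\lambda^\circ}=\tilde\pi$ and $\mathrm D(\tilde\pi\,\|\,q_0)\le P_{k_0}\ln r\le2$, which proves (i). The features and the constant function are linearly independent, and $\tilde\pi$ is positive, so (2) has a maximizer for every $\boldsymbol\beta$.

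The idea behind (ii) is as follows. Suppose that $H_k$ has far too little probability. Raising the weight of $g_k$ would repair this, but it would also overload $J_k$. The weight of $h_k$ falls too slowly to make room, so the algorithm lowers the weight of $g_{k+1}$ instead, which starves $H_{k+1}$. Meanwhile the weight of $h_{k+1}$ rises quickly to restore $J_{k+1}$. This recreates the original situation on a slower time scale.

*Proof of (ii).* We treat both potentials at once. Since $\mathbf a_t$ lies in the box, $a_{t,j}=\tilde\pi[f_j](1+O(N^{-3}))$. By (2) and (5),

$$\mathrm D(\tilde\pi\,\|\,q_t)\le2\quad\text{for all }t,\qquad\sum_t\widetilde{\mathrm D}(\mathbf a_t\,\|\,\mathbf b_t)\le2.\tag{8}$$

Write the coordinates of $\boldsymbol\lambda_t-\boldsymbol\lambda^\circ$ belonging to $g_k$ and $h_k$ as $x_k(t)/\eta_k$ and $y_k(t)/\eta_{k+2}$. Initially $y_{k_0}=-x_{k_0}=\ln r$, and the other values are zero. Let $\nu=\ln(q_t(S)/\tilde\pi(S))$, which is $O(1)$ by (8). Then

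$$\ln\frac{q_t(H_k)}{\tilde\pi(H_k)}=x_k+\nu,\qquad\ln\frac{q_t(J_k)}{\tilde\pi(J_k)}=e_k+\nu,\qquad\text{where }\ e_k=x_k+\kappa_kx_{k+1}+y_k .$$

**Bounds at all times.** Since probabilities are at most one,

$$x_k\le O(\ln k),\qquad e_k\le O(\ln k).\tag{9}$$

For the same reason, the updates $\ln(a_{t,j}/b_{t,j})$ of the weights of $g_k$ and $h_k$ are at least $-O(\ln k)$. In one step, therefore, $x_k$ falls by at most $O(\eta_k\ln k)$ and $y_k$ falls by at most $O(\eta_{k+2}\ln k)$.

The increment of $y_k$ equals $\eta_{k+2}(-e_k+O(1))$. It follows that $e_k(t+1)\ge(1-\eta_{k+2})e_k(t)-O(\eta_k\ln k)$. Since $e_k(1)=0$ and $\eta_k/\eta_{k+2}=O(k^{16})$, we always have $e_k\ge-O(k^{16}\ln k)$. Combining this with (9) for $x_{k+1}$ gives

$$P_ky_k\ge-P_kx_k-O(k^{-2}\ln k).\tag{10}$$

**Bounds at selected times.** Let $t_{k_0}=1$. For $k>k_0$, let $T_k=k^{24}/\eta_k$, which is an integer. By (1) and (8), there is a time $t_k\in(T_k,2T_k]$ at which

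$$\big(\sqrt{a_{t,j}}-\sqrt{b_{t,j}}\big)^2\le2\eta_kk^{-24}\qquad\text{for all }j.$$

The times $t_k$ increase with $k$. Apply this inequality to the features $g_k$, $g_{k-1}$, and $h_{k-2}=\eta_k\mathbf 1_{J_{k-2}}$. With $q=q_{t_k}$, we obtain

$$\begin{aligned}
q(H_k)+q(J_k)+\kappa_{k-1}q(J_{k-1})&=P_k\,(1+O(k^{-3})),\\
q(H_{k-1})+q(J_{k-1})+\kappa_{k-2}q(J_{k-2})&=P_{k-1}(1+O(k^{-3})),\\
q(J_{k-2})&=O(k^{-3}P_{k-1}).
\end{aligned}$$

The first line and the definition of $\kappa_{k-1}$ give $q(J_{k-1})\le P_{k-1}(1-k^{-2}+O(k^{-3}))$. The other two lines then give $q(H_{k-1})\ge P_{k-1}k^{-2}/2$. Thus $x_{k-1}(t_k)\ge-O(\ln k)$, and the bound (9) on $e_{k-1}$ yields

$$-\kappa_{k-1}x_k(t_k)\ge y_{k-1}(t_k)-O(\ln k).\tag{11}$$

**Passing the loss along.** Let $\psi_k=-P_kx_k(t_k)$, so that $\psi_{k_0}=P_{k_0}\ln r\ge(\ln2)/2>1/3$. Between times $t_{k-1}$ and $t_k$, the quantity $P_{k-1}y_{k-1}$ falls by at most

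$$O(P_{k-1}T_k\,\eta_{k+1}\ln k)=O(k^{-2}\ln k).$$

Multiply (11) by $P_{k-1}$ and apply (10), with index $k-1$, at time $t_{k-1}$. The result is

$$\big(1+(k-1)^{-2}\big)\,\psi_k\ge\psi_{k-1}-O(k^{-2}\ln k).$$

These losses are summable, so $\psi_N\ge1/3$ if $k_0$ is large enough. Consequently,

$$\mathrm D(\tilde\pi\,\|\,q_{t_N})\ge P_N\ln\frac{P_N}{q_{t_N}(H_N)}-P_N=\psi_N-O(P_N)\ge0.3 .$$

By (2), $Q(\boldsymbol\lambda^\circ)-Q(\boldsymbol\lambda_t)\ge0.3-n^{-3}B_0\ge1/4$ at $t=t_N$. By monotonicity, the same holds for all $t\le T_N$.

Finally, $\ln T_N=(8+o(1))N\ln N=(4+o(1))\,n\ln n$. Also $\mu=\Theta(\eta_{N+2}N^{-21})$, so $T_N=\Theta(N^{-13}/\mu)$ and $N=o(\ln(1/\mu))$. Hence $T_N$ exceeds both quantities in (ii). ∎

*Remark.* Darroch and Ratcliff's formulation includes the slack feature $1-\sum_jf_j$. Here that feature is at least $1/4$, so its update is $O(1)$. Its only effect on the distribution is to subtract this $O(1)$ amount from every other update. Every estimate in the proof allows such a term, so the lower bound for GIS also holds with the slack feature.

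## 4. Arbitrary Potentials

### 4.1 A Convergence Rate

Without decomposability, the step size in one coordinate depends on the other coordinates, and the function $\Phi_t$ is not available. The step sizes are still bounded, which gives a much weaker rate.

**Theorem 4.** *Let $\mathrm U$ be any potential for which $Q$ has a maximizer, and put $w=\mu e^{-1-\Gamma/\mu}$. For all $T\ge1$,*

$$G_{T+1}\le\frac{(2+\sqrt\Gamma)\,(\sqrt\Gamma+4\Gamma/\sqrt w)}{\ln\big(1+T/(1+B^2)\big)} .$$

*In particular, for bounded $\Gamma$, any fixed accuracy is reached within $(1+B^2)\exp\exp(O(1/\mu))$ iterations.*

*Proof.* The log-sum inequality, the bound $\sum_jf_j\le1$, and (3) give $\widetilde{\mathrm D}(\mathbf u\,\|\,\mathbf b_t)\le\mathrm D(\hat p\,\|\,q_t)\le\Gamma$. Next, compare $\boldsymbol\delta_t$ with $\mathbf 0$ in (4), bound $\sigma(\boldsymbol\lambda_{t+1})$ using the supergradient $\mathbf u$, and apply (3):

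$$\begin{aligned}
0&\le\sigma(\boldsymbol\lambda_{t+1})-\sigma(\boldsymbol\lambda_t)-\textstyle\sum_j(a_{t,j}-b_{t,j})\\
&\le G_t-\mathrm D(\hat p\,\|\,q_t)+\mathbf u\cdot\boldsymbol\delta_t-\textstyle\sum_j(a_{t,j}-b_{t,j})\\
&=G_t-\mathrm D(\hat p\,\|\,q_t)+\widetilde{\mathrm D}(\mathbf u\,\|\,\mathbf b_t)-\widetilde{\mathrm D}(\mathbf u\,\|\,\mathbf a_t).
\end{aligned}$$

So $\widetilde{\mathrm D}(\mathbf u\,\|\,\mathbf a_t)\le\Gamma$ as well. It follows that all coordinates of $\mathbf a_t$ and $\mathbf b_t$ are at least $w$.

Let $\gamma_t=\|\sqrt{\mathbf a_t}-\sqrt{\mathbf b_t}\|_2$. By (1) and (5), $\sum_t\gamma_t^2\le\Gamma$. The lower bound $w$ gives $\|\boldsymbol\delta_t\|_\infty\le2\gamma_t/\sqrt w$, and the Cauchy–Schwarz inequality gives $\|\mathbf a_t-\mathbf b_t\|_1\le(2+\sqrt\Gamma)\gamma_t$. By (6), for $t\le T$,

$$G_{T+1}\le G_{t+1}\le(2+\sqrt\Gamma)\,\gamma_t\Big(B+\frac2{\sqrt w}\sum_{s<t}\gamma_s\Big).$$

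Divide by $t+B^2$ and sum over $t\le T$. On the left, $\sum_t(t+B^2)^{-1}\ge\ln(1+T/(1+B^2))$. On the right, Cauchy–Schwarz gives $B\sum_t\gamma_t/(t+B^2)\le\sqrt\Gamma$. Together with Hardy's inequality $\sum_t(t^{-1}\sum_{s\le t}\gamma_s)^2\le4\sum_t\gamma_t^2$, it also gives $\sum_t\gamma_t\,t^{-1}\sum_{s<t}\gamma_s\le2\Gamma$. ∎

### 4.2 A Doubly Exponential Lower Bound

One exponential in Theorem 4 comes from the range of the step sizes, and the other comes from the harmonic sum. Both occur in a single example.

**Theorem 5.** *There are a constant $c>0$ and ten fixed features on a six-point space with uniform $q_0$ such that the following holds. For every sufficiently small $\mu$, there is a polytope $C$ whose indicator potential has these properties.*

*(i) $Q$ has a maximizer with $B\le2\ln^{40}(1/\mu)$, $\Gamma\le\ln6$, and $\min_j\hat p[f_j]=\mu$.*

*(ii) At some time $T\ge\exp\exp(c/\mu)$, the total variation distance between $q_T$ and $\hat p$ is at least $0.04$. Consequently, $G_t\ge1/400$ for all $t\le T$.*

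**Features.** The sample space consists of the points $0$ and $1$ and four *auxiliary* points. The features are $\mathbf 1_{\{0\}}$, $\mathbf 1_{\{1\}}$, and two copies of $\frac12\mathbf 1_{\{e\}}$ for each auxiliary point $e$. We denote the corresponding coordinates of $\mathbf v\in\mathbb R^{10}$ by $v^0$, $v^1$, and $v^{e\pm}$. A vector whose coordinates sum to one is determined by

$$s_e(\mathbf v)=v^{e+}+v^{e-},\qquad d_e(\mathbf v)=v^{e+}-v^{e-},\qquad\varrho(\mathbf v)=\frac{v^1}{v^0+v^1}.$$

We split the auxiliary points into two ordered pairs, called *blocks*. For an integer $k$, "block $k$" means the first block if $k$ is odd and the second if $k$ is even.

**Polytope.** Let $c>0$ be a small constant, to be fixed in Appendix A, and set

$$k_0=\lceil\ln(1/\mu)\rceil,\qquad N=\lceil e^{c/\mu}\rceil,\qquad M_{k_0}=k_0^{40},\qquad M_{k+1}=kM_k .$$

From now on, implied constants are absolute and $o(1)$ refers to $\mu\to0$. Note that $M_k\ge k^{40}$ for all $k\ge k_0$. The polytope $C$ is the convex hull of the *generators* $\mathbf v_{k_0},\dots,\mathbf v_N,\hat{\mathbf v}$ listed in Table 2. Each has positive coordinates that sum to one.

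| | $s$ on block $k$ | $\mathbf d$ on block $k$ | $s$ on block $k+1$ | $\mathbf d$ on block $k+1$ | $\varrho$ |
|---|---|---|---|---|---|
| $\mathbf v_k$ | $k^{-4}$ | $(-k-1,\,1)/M_k$ | $k^{-15}$ | $k^{-6}(1,\,k+1)/M_k$ | $0.75$ if $k=k_0$, else $0.9$ |
| $\hat{\mathbf v}$ | $2\mu$ | $(0,0)$ | $2\mu$ | $(0,0)$ | $0.85$ |

*Table 2: Generators of $C$. The two points of a block have the same value of $s$.*

**Dynamics.** Let $\theta_{t,e}=(\lambda_t^{e+}-\lambda_t^{e-})/2$. Two copies of a feature have equal expectations, so

$$\theta_{t+1,e}=\theta_{t,e}+\operatorname{artanh}\frac{d_e(\mathbf a_t)}{s_e(\mathbf a_t)},\qquad\frac{q_{t+1}(1)}{q_{t+1}(0)}=\frac{a_t^1}{a_t^0}.\tag{12}$$

For $\mathbf a\in C$, let $\boldsymbol\lambda(\mathbf a,\boldsymbol\theta)$ be the coordinatewise logarithm $\ln(\mathbf a/q_0[\mathbf f])$ with $\pm\theta_e$ added to coordinate $e\pm$. Then $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda(\mathbf a_t,\boldsymbol\theta_t)+(\ln Z_{\boldsymbol\lambda_t})\mathbf 1$.

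Put $\ell=\ln(a^1/a^0)$, which lies in $[\ln3,\ln9]$, and note that $\ln a^0=O(1)$. Up to a term that is the same for all generators $\mathbf v$, the quantity $-\boldsymbol\lambda(\mathbf a,\boldsymbol\theta)\cdot\mathbf v$ equals the *score*

$$\big(0.9-\varrho(\mathbf v)\big)\,\ell-\boldsymbol\theta\cdot\mathbf d(\mathbf v)+\sum_iv^i\ln\frac1{a^i}+O\Big(\sum_iv^i\Big),\tag{13}$$

where $i$ ranges over the eight auxiliary coordinates.

Fix a representation of each $\mathbf a_t$ as a convex combination of generators, and say that step $t$ *uses* those with a positive coefficient. By Lemma 1, $\mathbf a_t$ minimizes $\boldsymbol\lambda_{t+1}\cdot\mathbf v$ over $C$. So a step uses only generators of maximal score at $(\mathbf a_t,\boldsymbol\theta_t)$.

Let $(X_k,Y_k)$ be the coordinates of $\boldsymbol\theta$ on block $k$, and define

$$W_k=\frac{(k+1)X_k-Y_k}{M_k}.$$

This is the contribution of block $k$ to the term $-\boldsymbol\theta\cdot\mathbf d(\mathbf v_k)$ of the score. While $\mathbf v_k$ is used, block $k$ has the larger mass and hence the smaller step size, so $W_k$ decays slowly. The other block moves quickly and raises $W_{k+1}$, until $\mathbf v_{k+1}$ takes over and the blocks exchange roles. The next lemma, proved in Appendix B, shows that this continues through all the $\mathbf v_k$.

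**Lemma 6.** *If $c$ and then $\mu$ are chosen small enough, there are times $1=t_{k_0}<\dots<t_N$ such that the steps $t_k\le t<t_{k+1}$ use only $\mathbf v_k$ and $\mathbf v_{k+1}$, and $W_N\ge0.15$ at time $t_N$.*

*Proof of Theorem 5.* For (i), let $\boldsymbol\theta^\star$ equal $(0,M_{k_0})$ on both blocks, and let $\boldsymbol\lambda^\star=\boldsymbol\lambda(\hat{\mathbf v},\boldsymbol\theta^\star)$. Then $q_{\boldsymbol\lambda^\star}[\mathbf f]=\hat{\mathbf v}$.

Evaluate (13) at $(\hat{\mathbf v},\boldsymbol\theta^\star)$. Its last two terms are $O((k_0^{-4}+\mu)\ln(1/\mu))=o(1)$. So $\hat{\mathbf v}$ has score $0.05\,\ell+o(1)$, while $\mathbf v_{k_0}$ has score at most $0.15\,\ell-1+o(1)$ and every other generator has score at most $o(1)$. Hence $\hat{\mathbf v}$ is a supergradient of $\sigma$ at $\boldsymbol\lambda^\star$, and $\boldsymbol\lambda^\star$ maximizes $Q$. We have $B\le M_{k_0}+\ln(1/\mu)$ and $\Gamma=\mathrm D(\hat p\,\|\,q_0)\le\ln6$, and the smallest coordinate of $\hat{\mathbf v}$ is $\mu$.

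For (ii), take $T=t_N$. By (12) and Lemma 6, every earlier step increases both $Y$ coordinates and changes each $X$ coordinate by less than one. Thus

$$T\ge X_N\ge\frac{0.15\,M_N}{N+1}\ge e^N\ge\exp\exp(c/\mu).$$

Step $T-1$ uses only generators with $\varrho=0.9$, so $q_T(0)\le0.1$ by (12). On the other hand, $\hat p(0)=0.15(1-8\mu)\ge0.14$. Pinsker's inequality and (3) give $G_T\ge2(0.04)^2>1/400$, and $G_t$ is nonincreasing. ∎

*Remark.* In this example, $\mathbf a_t$ is the relative entropy projection of $(b_{t,j}e^{-\lambda_{t,j}})_j$ onto $C$, and $\mathbf b_{t+1}$ is the projection of $\mathbf a_t$ onto the probability vectors with $\mathbf d=\mathbf 0$. These are the iterates of the procedure of Dykstra (1985). Theorem 5 therefore also applies to that procedure, for a polytope and a linear family that share a strictly positive point.

## 5. Conclusion and Future Research Directions

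When the dual optimum is attained, the initial gap is bounded, and the accuracy is fixed, the worst-case dependence of PLUMMET on $1/\mu$ is linear up to logarithmic factors for decomposable potentials. For arbitrary potentials it is doubly exponential. On our two families of examples, the proximal gradient method needs only $O(1)$ and $\ln^{O(1)}(1/\mu)$ iterations, respectively.

Both examples are designed for the worst case. The first uses features of very different scales, and we do not know whether GIS can be equally slow on binary features with a common normalization. The second uses a polytope with exponentially many generators in $1/\mu$, and simpler sets such as ellipsoids may admit better bounds. We have not determined the optimal joint dependence on $\mu$ and the accuracy, and we have not treated the selective-update algorithm SUMMET.

## Appendix A. Which Generators Are Used

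Let $V_k=W_k$ for $k>k_0$, and let $V_{k_0}=W_{k_0}+0.15\,\ell$. Note that $0.15\,\ell\in[0.16,0.33]$. For indices $j,l$ of equal parity,

$$M_jW_j=M_lW_l+(j-l)X_l .\tag{14}$$

**Lemma 7.** *Let $c$ and then $\mu$ be small enough, and let $k_0\le k<N$. Suppose that at some step:*

*(a) $Y\ge0$ and $X\ge-3M_{k_0}$ on both blocks;*

*(b) $|X_l|\le10M_l$ and $|W_l|\le2$ for $l\in\{k,k+1\}$;*

*(c) $W_j\le-(k-j)/2$ for $k_0\le j<k$;*

*(d) $V:=\max\{V_k,V_{k+1}\}\ge0.15$.*

*Then every generator used at this step is some $\mathbf v_l$ with $l\in\{k,k+1\}$ and $V_l\ge V-O(k^{-3})$.*

*Proof.* By (13), the score of $\mathbf v_j$ is $V_j-\Pi_j+L_j+O(j^{-4})$, where

$$\Pi_j=\frac{X_{j+1}+(j+1)Y_{j+1}}{j^6M_j},\qquad L_j=\sum_iv_j^i\ln\frac1{a^i}.$$

By (b), every coordinate of $\boldsymbol\theta$ is $O(k^2M_k)$, so $\Pi_j=O(k^{-3})$ for $j\ge k$. By (a), $\Pi_j\ge-3j^{-6}$ for $j<k$. By (b) and (14), $W_j=O(k^{-2})$ for $j\ge k+2$.

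First let $j\ge k^4$. The auxiliary coordinates of $\mathbf v_j$ are at most $k^{-16}$, and so they are smaller than those of $\mathbf v_k$ and $\mathbf v_{k+1}$. Hence $L_j\le\min\{L_k,L_{k+1}\}$. By (d), $\mathbf v_j$ does not have maximal score and is not used.

The remaining generators have auxiliary coordinates at least $\min\{\mu,k^{-60}/3\}$. Therefore $\ln(1/a^i)=O(k_0+\ln k)$, and we can bound all the scores.

- For $l\in\{k,k+1\}$, the score of $\mathbf v_l$ is $V_l+O(k^{-3})$.
- For $j\ge k+2$, the score of $\mathbf v_j$ is $O(k^{-2})$.
- For $j<k$, we have $k_0+\ln k\le2j+(k-j)$, so $L_j=o(1)\,(k-j)$. By (c), the score of $\mathbf v_j$ is at most $0.33-(1/2-o(1))(k-j)<0$.
- The score of $\hat{\mathbf v}$ is at most $0.05\ln9+O(\mu(k_0+\ln N))\le0.11+O(c)+o(1)$.

Fix $c$ so that the last bound is below $0.14$ for small $\mu$. The claim now follows from (d). ∎

## Appendix B. Proof of Lemma 6

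**One step.** The ratio $\mathbf d/s$ of the generator $\mathbf v_l$ equals

$$\boldsymbol\xi_l=\frac{l^4(-l-1,\,1)}{M_l}\ \text{ on block }l,\qquad\boldsymbol\zeta_l=\frac{l^9(1,\,l+1)}{M_l}\ \text{ on block }l+1 .$$

Consider a step that uses only $\mathbf v_k$ and $\mathbf v_{k+1}$. By (12), block $k$ moves by a convex combination of $\boldsymbol\xi_k$ and $\boldsymbol\zeta_{k+1}$, and block $k+1$ moves by a convex combination of $\boldsymbol\zeta_k$ and $\boldsymbol\xi_{k+1}$. Only generators that are used contribute.

The function $\operatorname{artanh}$ preserves signs and adds an error of $O(k^{30}M_k^{-3})=O(M_k^{-2})$ to each coordinate. This error changes each increment in the next two displays by a factor of $1+o(1)$.

Moving block $j$ by $\boldsymbol\xi_l$ or by $\boldsymbol\zeta_l$ changes $W_j$ by

$$-\frac{l^4\big((j+1)(l+1)+1\big)}{M_jM_l}\qquad\text{or}\qquad\frac{l^9(j-l)}{M_jM_l},\tag{15}$$

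respectively; we need this only for $j\le k+1$. In units of $M_k^{-2}$, and up to factors of $1+o(1)$, the increments of $W_k$ and $W_{k+1}$ are

$$\begin{aligned}
W_k:&\quad-k^6\ \text{ under }\boldsymbol\xi_k,&&-k^8\ \text{ under }\boldsymbol\zeta_{k+1};\\
W_{k+1}:&\quad+k^8\ \text{ under }\boldsymbol\zeta_k,&&-k^4\ \text{ under }\boldsymbol\xi_{k+1}.
\end{aligned}\tag{16}$$

By (15), every $W_j$ with $j\le k$ decreases. If $j<k$ has the same parity as $k$, then $W_j$ decreases by at least as much as $W_k$, because $M_k/M_j\ge(k-2)^2$.

**Induction hypothesis.** Let $\underline\omega_k=0.15+k^{-1/2}$ and $\overline\omega_k=0.5-k^{-1/2}$. Consecutive terms of each sequence differ by $\Theta(k^{-3/2})$. We show that at time $t_k$, conditions (a) and (c) of Lemma 7 hold, and

$$|X_k|\le5M_k,\qquad|X_{k+1}|\le M_{k+1},\qquad|W_{k+1}|\le0.1,\qquad\underline\omega_k\le V_k\le\overline\omega_k ,\tag{17}$$

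the last for every $\ell\in[\ln3,\ln9]$. This is true for $k=k_0$, since $\boldsymbol\theta_1=\mathbf 0$.

Assume it for some $k<N$. We follow the iterates through two stages, by an inner induction on time. At any given time, the estimates below rely only on earlier steps. They imply (a)–(d), so Lemma 7 applies to the next step as well.

**First stage.** This stage lasts until $W_{k+1}$ first reaches $\omega=(\underline\omega_k+\underline\omega_{k+1})/2$. As long as only $\mathbf v_k$ has been used, (16) shows that at most $M_k^2k^{-8}$ steps have passed, so $W_k$ has fallen by $O(k^{-2})$. Hence $V_k\ge\underline\omega_k-O(k^{-2})$. This gives (d), and it shows that $V_k$ exceeds $W_{k+1}$ by $\Omega(k^{-3/2})$. By Lemma 7, the next step again uses only $\mathbf v_k$.

**Second stage.** This stage lasts until $W_k\le-1$ for the first time, which defines $t_{k+1}$. By (16), each step lowers $W_k$ by at least $(1-o(1))k^6M_k^{-2}$, whichever mixture of $\mathbf v_k$ and $\mathbf v_{k+1}$ it uses. So the stage has at most $2M_k^2k^{-6}$ steps. During these steps, $W_{k+1}\ge\omega-O(k^{-2})\ge\underline\omega_{k+1}$, which gives (d).

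**Bounds during both stages.** The value $W_{k+1}$ increases only at steps that use $\mathbf v_k$. Before such a step, Lemma 7 gives $W_{k+1}\le V_k+O(k^{-3})\le\overline\omega_k+O(k^{-3})$. Hence $-0.1\le W_{k+1}\le\overline\omega_{k+1}$ throughout. Also, $-1-o(1)\le W_k\le0.5$.

Under both $\boldsymbol\xi_k$ and $\boldsymbol\zeta_{k+1}$, the change in $X_k$ is at most $M_k$ times the decrease in $W_k$. So $X_k$ changes by at most $2M_k$ in total, and $|X_k|\le7M_k$.

The quantity $X_{k+1}-M_{k+1}W_{k+1}=Y_{k+1}-(k+1)X_{k+1}$ is unchanged by $\boldsymbol\zeta_k$. It changes by $O(k^6/M_{k+1})$ per step under $\boldsymbol\xi_{k+1}$ and the $\operatorname{artanh}$ error, and therefore by $o(M_{k+1})$ in total. Hence $|X_{k+1}|\le2M_{k+1}$. This proves (b).

The $Y$ coordinates always increase. For $l\in\{k,k+1\}$, the coordinate $X_l$ decreases only at steps that use $\mathbf v_l$. If $l>k_0$, Lemma 7 gives $W_l>0$ before such a step, so $X_l>0$ before it and $X_l>-1$ after it. If $l=k_0$, then $X_l$ starts at zero and changes by at most $2M_{k_0}$. This proves (a). Condition (c) persists because every $W_j$ with $j<k$ decreases.

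**Completing the induction.** At time $t_{k+1}$ we have $\underline\omega_{k+1}\le W_{k+1}\le\overline\omega_{k+1}$, $|X_{k+1}|\le2M_{k+1}$, and $|X_{k+2}|=|X_k|\le M_{k+2}$. By (14), $W_{k+2}=O(k^{-2})$. Thus (17) holds for $k+1$.

Finally, $W_k$ has fallen from a nonnegative value to at most $-1$, so every earlier $W_j$ of the same parity has also fallen by at least one. Over the whole run, each $W_j$ with $j\le k$ is therefore at most $-1$ at time $t_{j+1}$, at most $-2$ at time $t_{j+3}$, and so on, and it never increases after $t_j$. This gives (c) for $k+1$. At time $t_N$, (17) yields $W_N\ge0.15$. ∎
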